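# Derivatives of all orders of the likelihood in a model given by a Lévy driven SDE with a measurable non-vanishing drift

Claude

*Autonomous unpublished manuscript*

*We consider discrete time observations of the scalar equation $dX_t=a_\theta(X_t)dt+dZ_t$, where $Z$ is a Lévy process of finite variation equal to the sum of its jumps. The drift lies between two positive constants and has bounded derivatives of all orders in $\theta$, but is only measurable in $x$. We prove that, under the Hartman–Wintner condition on $Z$, the transition density is infinitely differentiable in $\theta$ and $t$, with bounded and integrable derivatives. For noises of this kind, that condition is also necessary for the conclusion to hold for all such drifts.*

*Under the same assumptions the statistical experiment is regular, and the second derivative of the log-likelihood is integrable, with mean equal to minus the Fisher information. The Lévy measure need not have a density, and its tails are arbitrary.*

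*Key words: likelihood function, Lévy driven SDE, measurable drift, Hartman–Wintner condition, regular statistical experiment.*

## Introduction

Let $\nu$ be a Poisson point measure with intensity $ds\,\mu(dz)$, and put
$$Z_t=\int_0^t\!\!\int_{\mathbb R}z\,\nu(ds,dz),\qquad \Psi(\xi)=\int_{\mathbb R}(1-\cos\xi z)\,\mu(dz).$$
We impose two conditions on the noise.

**N.** (i) $\int(1\wedge|z|)\,\mu(dz)<\infty$;

(ii) $\Psi(\xi)/\log|\xi|\to\infty$ as $|\xi|\to\infty$ (the Hartman–Wintner condition).

Our model is
$$dX_t=a_\theta(X_t)\,dt+dZ_t,\qquad X_0=x,\tag{1}$$
where $\theta$ ranges over an open interval $\Theta$. Any linear term of the noise is counted as part of the drift.

In [8] the transition density $p_t^\theta(x,y)$ of such a model was differentiated once in $\theta$, and in [7] twice. Both papers use the Malliavin calculus. They assume three bounded derivatives of the drift in $x$, a $C^2$ density of $\mu$ near the origin, and a moment of order greater than two.

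For stable noise of index $\alpha<1$, analytic methods reach drifts with Hölder exponent greater than $1-\alpha$. In this range [11] constructs the density and its first time derivative, [14] gives heat kernel bounds, and [13] gives Schauder estimates. Below this range uniqueness itself fails, for the drift $|x|^\gamma\operatorname{sign}x$ with $\gamma<1-\alpha$ [17]. This suggests that derivatives in $\theta$ must be paid for by regularity in $x$.

However, the drift in that counterexample vanishes at its singular point, while the drifts of storage and risk models are often discontinuous and separated from zero. We ask how much regularity in $x$ the derivatives of the likelihood need when the drift does not vanish. The answer is that they need none. Our assumptions on the drift are the following.

**A.** (i) $a_\theta$ is a Borel function and $0<m\le a_\theta(x)\le M$ for all $\theta,x$;

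(ii) $a_\theta(x)$ is infinitely differentiable in $\theta$, and $\sup_{\theta,x}|\partial_\theta^ka_\theta(x)|<\infty$ for every $k$.

Negative drifts are covered by reflection. The class contains mean reverting models. For example, if $Z_t+ct$ is centered and $c>0$, one can take $a_\theta(x)=c-\theta\operatorname{sign}x$ with $0<\theta<c/2$. For monotone step drifts and spectrally negative noise, resolvent densities were computed in [12] and [2]. We know of no earlier result on the smoothness of the likelihood under **N** and **A**.

The idea is as follows. A derivative in $\theta$ produces a derivative in $x$. Since $a_\theta\ge m$, the Kolmogorov equation converts it into a derivative in $t$, a variable on which the coefficients do not depend. Smoothness in $t$ holds because the drift turns fast oscillation in time into fast oscillation in space, which the noise damps. Lemma 2 proves this for a measurable drift and is the main new step.

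The other tools are known. Smoothness of a semigroup is deduced from resolvent bounds in logarithmic regions as in Pazy [15]. Writing the jump operator through the tail of $\mu$ is customary in storage theory [1]. Well-posedness, which we include for completeness, is proved by an estimate of Krylov's type, the monotone approximation of [5], and the argument with the maximum of two solutions [16, Ch. IX]. The bound on the Fisher information uses Glaeser's inequality [4].

## 1. Main results

We write $\mathsf E_x^\theta$ for the expectation associated with (1), and $P_t^\theta f(x)=\mathsf E_x^\theta f(X_t)$. The letters $C,c$ stand for positive constants whose values may change.

**Theorem 1.** *Let **N** and **A** hold.*

*I. Equation (1) has a unique strong solution. It is a Markov process with a transition density*
$$p_t^\theta(x,y)=\frac{q_t^\theta(x,y)}{a_\theta(y)},\tag{2}$$
*where all the derivatives $\partial_t^j\partial_\theta^kq_t^\theta(x,y)$, $j,k\ge0$, exist and are continuous in $(t,x,y,\theta)\in(0,\infty)\times\mathbb R^2\times\Theta$. For all $j,k\ge 0$,*
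$$\sup_y|\partial_t^j\partial_\theta^kp_t^\theta(x,y)|+\int_{\mathbb R}|\partial_t^j\partial_\theta^kp_t^\theta(x,y)|\,dy\le C,\tag{3}$$
*uniformly in $x\in\mathbb R$ and locally uniformly in $(t,\theta)\in(0,\infty)\times\Theta$.*

*II. Suppose in addition that, for some $\alpha\in(0,1)$, we have $\Psi(\xi)\ge c|\xi|^\alpha$ for large $|\xi|$ and $\sup_{\theta,x}|\partial_\theta^ka_\theta(x)|\le C^k(k!)^{1/\alpha}$ for $k\ge1$. Then for every $t>0$ there is $C_t$ such that, for all $x,\theta,k$,*
$$\int_{\mathbb R}|\partial_\theta^kp_t^\theta(x,y)|\,dy\le C_t^{k+1}(k!)^{1/\alpha}.\tag{4}$$

By (2), wherever the density is positive it has the same discontinuities in $y$ as the drift. The factor $1/a_\theta(y)$ also appears in the resolvent formulas of [2].

**Remark 1.** Both statements are sharp. Assume **N** (i) and take $a_\theta\equiv\theta$, $\Theta=(1,2)$. If the conclusion of I holds, then **N** (ii) holds. If $\Psi(\xi)=|\xi|^\alpha$, the exponent $1/\alpha$ in (4) cannot be lowered. For Lévy processes, the equivalence of **N** (ii) with the existence of smooth densities having integrable derivatives is known [10].

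**Remark 2.** The assumptions of [7, 8] on small jumps imply **N** (ii). Condition **N** also admits purely atomic measures, such as $\sum_{n\ge1}\delta_{n^{-2}}$.

The support of the density may depend on $\theta$, so taking logarithms needs care. Define $\phi_t^\theta(x)$ by
$$\int_x^{\phi_t^\theta(x)}\frac{dy}{a_\theta(y)}=t.$$
Let $\Sigma$ be $[0,\infty)$ if all jumps of $Z$ are positive, $(-\infty,0]$ if all are negative, and $\mathbb R$ otherwise. For fixed $0=t_0<t_1<\dots<t_n$ and $y_0=x$, the likelihood and the log-likelihood are
$$\mathbf p^\theta(\mathbf y)=\prod_{i=1}^np^\theta_{t_i-t_{i-1}}(y_{i-1},y_i),\qquad \ell(\theta)=\log\mathbf p^\theta(X_{t_1},\dots,X_{t_n}).$$

**Theorem 2.** *Let **N** and **A** hold.*

*I. The function $p_t^\theta(x,\cdot)$ vanishes outside $\phi_t^\theta(x)+\Sigma$ and is positive almost everywhere on this set.*

*II. The map $\theta\mapsto\sqrt{\mathbf p^\theta}\in L^2(\mathbb R^n)$ is continuously differentiable, so the experiment is regular in the sense of [6]. The Fisher information $I(\theta)=\mathsf E_x^\theta\,\ell'(\theta)^2$ is finite and continuous, and*
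$$\mathsf E_x^\theta\,\ell'(\theta)=0,\qquad \mathsf E_x^\theta|\ell''(\theta)|\le C,\qquad \mathsf E_x^\theta\,\ell''(\theta)=-I(\theta).\tag{5}$$
*The bound is uniform in $x$ and locally uniform in $\theta$.*

**Remark 3.** These theorems do not contain those of [7, 8], which allow smooth drifts with zeros and linear growth, as well as noise of infinite variation. We also make no claim about moments of $\ell''$ of order greater than one. The lower bound in **A** (i) cannot simply be dropped, in view of [17]. Condition **A** (ii) excludes a parameter that moves a discontinuity of the drift.

## 2. Proof of Theorem 1

We omit $\theta$ while it is fixed. The constants in the lemmas and propositions below do not depend on it. For $\delta>0$ put $\beta(\delta)=\int_{|z|\le\delta}|z|\,\mu(dz)$ and
$$K_\delta g(y)=\int_{|z|\le\delta}\int_0^zg(y+v)\,dv\,\mu(dz),\qquad J_\delta g(y)=\int_{|z|>\delta}\big(g(y+z)-g(y)\big)\mu(dz).$$
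The operator $K_\delta$ is a convolution with a function supported in $[-\delta,\delta]$ whose $L^1$-norm is $\beta(\delta)$. By **N** (i), $\beta(\delta)\to0$ as $\delta\to0$. The generator of $Z$ is
$$Lu(y)=\int\big(u(y+z)-u(y)\big)\mu(dz)=K_\delta u'(y)+J_\delta u(y).$$
Fix $r\in(0,1]$ with $\beta(r)\le m/12$, and write $K=K_r$, $J=J_r$, $B=a+K$. The formal generator of (1) is then
$$Au=au'+Lu=Bu'+Ju.$$
A star denotes the adjoint with respect to Lebesgue measure. We also put
$$\Gamma(u)(y)=\int|u(y+z)-u(y)|^2\mu(dz).$$

**Definition 1.** Let $e_x(y)=e^{-|y-x|}$. The Banach space $\mathcal H$ consists of the complex functions $f$ with
$$\|f\|^2=\sup_x\int e_x|f|^2\,dy<\infty.$$
The Banach space $\mathcal H^1$ consists of the locally absolutely continuous functions $u$ with $\|u\|_{\mathcal H^1}=\|u\|+\|u'\|<\infty$.

Lebesgue norms are written $\|\cdot\|_p$. We have $\|f\|\le\|f\|_2$, $\|f\|\le\sqrt2\|f\|_\infty$, and
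$$\|u\|_\infty\le C\|u\|_{\mathcal H^1},\qquad |u(x)-u(x')|\le C|x-x'|^{1/2}\|u\|_{\mathcal H^1}.\tag{6}$$
The norm of $\mathcal H$ is translation invariant, so Minkowski's inequality gives
$$\|Lu\|\le\beta(\delta)\|u'\|+2\mu(|z|>\delta)\|u\|.\tag{7}$$
In particular, $A:\mathcal H^1\to\mathcal H$ is bounded. The series $B^{-1}=\sum_{n\ge0}(-a^{-1}K)^na^{-1}$ converges in the operator norm on each of $L^1$, $L^\infty$ and $\mathcal H$, and these inverses agree on intersections. The same holds for $B^*$.

In the next two lemmas $u\in\mathcal H^1$, $\lambda=\gamma+i\omega$ and $f=\lambda u-Au$.

**Lemma 1.** *There are $C,\gamma_0>0$, depending only on $m$, $M$ and an upper bound for $\mu(|z|>r)$, such that*
$$\|u'\|\le C(1+|\lambda|)\|u\|+C\|f\|,\tag{8}$$
$$\sup_x\int e_x\Gamma(u)\,dy\le C(1+|\gamma|)\|u\|^2+C\|u\|\|f\|,\tag{9}$$
$$\gamma\|u\|\le C\|f\|\quad\text{if }\gamma\ge\gamma_0.\tag{10}$$

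*Proof.* The identity
$$u'=B^{-1}(\lambda u-f-Ju)\tag{11}$$
gives (8).

Since $a$ cannot be differentiated, we integrate against a weight adapted to $B$. In the norm $\sup|g|/e_x$, the operator $K^*$ has norm at most $e\beta(r)\le m/4$. Hence the equation $B^*\rho=e_x$ has a real solution with $|\rho|\le2e_x/m$. From $a\rho=e_x-K^*\rho\ge e_x/2$ we get
$$\frac{e_x}{2M}\le\rho\le\frac{2e_x}m.\tag{12}$$

The function $w=|u|^2$ belongs to $\mathcal H^1$ and satisfies, almost everywhere,
$$Aw=2\operatorname{Re}(\bar uAu)+\Gamma(u)=2\gamma w-2\operatorname{Re}(\bar uf)+\Gamma(u).$$
On the other hand,
$$\int\rho\,Aw=\int e_xw'+\int\rho\,Jw\le-\int e_x'w+\frac2m\mu(|z|>r)\|u\|^2\le C\|u\|^2.$$
Therefore
$$2\gamma\int\rho|u|^2+\int\rho\,\Gamma(u)\le C\|u\|^2+C\|u\|\|f\|.$$
Together with (12), this gives (9). For $\gamma>0$, taking the supremum over $x$ gives $\gamma\|u\|^2/M\le C\|u\|^2+C\|u\|\|f\|$, and (10) follows. $\square$

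Put
$$h(\omega)=\inf\{\Psi(\xi):|\xi|\ge|\omega|/(4M)\}.$$
As $|\omega|\to\infty$, we have $h(\omega)/\log|\omega|\to\infty$ by **N** (ii). Also $h(\omega)=o(|\omega|)$, by **N** (i) and dominated convergence.

**Lemma 2.** *There are $c_0,\omega_0,C>0$ such that*
$$h(\omega)\|u\|\le C\|f\|\qquad\text{if }|\omega|\ge\omega_0,\quad|\gamma|\le c_0h(\omega).\tag{13}$$

*Proof.* Let $|\omega|\geq1$ and $|\gamma|\le h(\omega)$. We may assume that $u\ne0$ and $\|f\|\le h(\omega)\|u\|$, since otherwise there is nothing to prove. Then $\|u'\|\le C|\omega|\|u\|$ by (8).

Choose $x$ so that $v=\chi u$, where $\chi=e_x^{1/2}$, satisfies $\|v\|_2^2\ge\|u\|^2/2$. The equation for $u$ becomes
$$v'=\frac{i\omega}av+\zeta,\qquad \zeta=\chi'u+\frac\chi a(\gamma u-Lu-f).$$
By (7),
$$\|\zeta\|_2\le C\big(1+h(\omega)+\beta(\delta)|\omega|+\mu(|z|>\delta)\big)\|v\|_2,$$
with $C$ independent of $\delta$. Take first $\delta$ small and then $\omega_0$ large, so that $\|\zeta\|_2\le|\omega|\|v\|_2/(4M)$ for $|\omega|\ge\omega_0$. Since $1/M\le1/a\le1/m$, we obtain
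$$\Big|\int\bar vv'\,dy\Big|\ge\frac{3|\omega|}{4M}\|v\|_2^2,\qquad\|v'\|_2\le\frac{2|\omega|}m\|v\|_2.\tag{14}$$

Let $\hat v$ be the unitary Fourier transform of $v$, and let $v_+$ be the projection of $v$ onto the frequencies $|\xi|\ge|\omega|/(4M)$. By Plancherel's identity and the Cauchy–Schwarz inequality,
$$\Big|\int\bar vv'\,dy\Big|\le\int|\xi||\hat v|^2d\xi\le\frac{|\omega|}{4M}\|v\|_2^2+\|v_+\|_2\|v'\|_2.$$
Comparison with (14) gives $\|v_+\|_2\ge\frac m{4M}\|v\|_2$. Consequently
$$\int\Gamma(v)\,dy=2\int\Psi|\hat v|^2d\xi\ge\Big(\frac m{4M}\Big)^2h(\omega)\|u\|^2.\tag{15}$$

To bound the same integral from above, write
$$v(y+z)-v(y)=\chi(y)\big(u(y+z)-u(y)\big)+u(y+z)\big(\chi(y+z)-\chi(y)\big).$$
The quantity $|\chi(y+z)-\chi(y)|^2$ is at most $z^2e_x(y+z)$ for $|z|\le1$, and at most $e_x(y+z)+e_x(y)$ for all $z$. So the squared $L^2(dy)$-norm of the second term is at most $2(1\wedge z^2)\|u\|^2$. By (9),
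$$\int\Gamma(v)\le2\int e_x\Gamma(u)+C\|u\|^2\le C(1+|\gamma|)\|u\|^2+C\|u\|\|f\|.$$
If $c_0\le 1$ is small and $\omega_0$ is large, the first term on the right is at most half of the right-hand side of (15). This proves (13). $\square$

Increase $\omega_0$ so that $\omega_0>1$ and $c_0h(\omega_0)\ge\gamma_0$, and put
$$\Lambda_1=\{\gamma+i\omega:|\omega|\ge\omega_0,\ |\gamma|\le c_0h(\omega)\},\qquad\Lambda=\Lambda_1\cup\{\operatorname{Re}\lambda\ge\gamma_0\}.$$

**Proposition 1.** *For $\lambda\in\Lambda$ the operator $\lambda-A:\mathcal H^1\to\mathcal H$ has an inverse $R_\lambda$, holomorphic in a neighborhood of $\Lambda$. Its norm as an operator from $\mathcal H$ to $\mathcal H^1$ satisfies*
$$\|R_\lambda\|\le C(1+|\lambda|)\ \text{ on }\Lambda,\qquad\|R_\lambda\|\le C|\omega|/h(\omega)\ \text{ on }\Lambda_1.\tag{16}$$

*Proof.* Injectivity and the bounds follow from (8), (10) and (13). For surjectivity we use the method of continuity [3, Theorem 5.2]: if the operators along a segment are uniformly bounded below and one of them is onto, then all are.

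Lemma 1 holds with common constants for the operators
$$A_\tau u=((1-\tau)m+\tau a)u'+\tau Lu,\qquad\tau\in[0,1].$$
The operator $\gamma_0-A_0$ has the inverse $f\mapsto\int_0^\infty e^{-\gamma_0s}f(\cdot+ms)\,ds$. Hence $\gamma_0-A$ is onto. Every point of $\Lambda$ is joined to $\gamma_0$ by a polygonal line in $\Lambda$, so $\lambda-A$ is onto as well. Holomorphy follows from the Neumann series. $\square$

**Proposition 2.** *Equation (1) has a unique strong solution. It is a Markov process and almost surely spends zero time in any given Lebesgue null set. For bounded Borel $f$ and $\operatorname{Re}\lambda\ge\gamma_0$,*
$$\int_0^\infty e^{-\lambda t}P_tf(x)\,dt=R_\lambda f(x).\tag{17}$$

*Proof.* Call an adapted process $Y$ admissible if $Y_t=x+\int_0^tb_s\,ds+Z_t$ with $m\le b_s\le M$. Let $g\ge0$ be continuous with compact support. Put $G(y)=\int_{-\infty}^yg$ and $S=\sup_y\mathsf E\int_0^Tg(Y_s+y)\,ds<\infty$. Since $LG=Kg+JG$, Itô's formula for $G(Y_t+y)$ gives
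$$mS\le\|g\|_1+\beta(r)S+T\mu(|z|>r)\|g\|_1.$$
Thus, with a constant common to all admissible processes,
$$\mathsf E\int_0^Tg(Y_s)\,ds\le C_T\|g\|_1.\tag{18}$$
This inequality between measures extends to all Borel $g\ge0$.

Suppose that $X^n$ solve (1) with drifts $a_n$ taking values in $[m,M]$, that $a_n\to a$ almost everywhere, and that almost surely $X^n_t\to X_t$ for all $t$. We claim that $X$ solves (1) with drift $a$. The process $X$ is admissible, and for bounded continuous $\tilde a$,
$$|a_n(X^n_s)-a(X_s)|\le|a_n-\tilde a|(X^n_s)+|\tilde a(X^n_s)-\tilde a(X_s)|+|\tilde a-a|(X_s).$$
On the event $\Omega_D=\{|x|+MT+\sup_{s\le T}|Z_s|\le D\}$ all these processes stay in $[-D,D]$ up to time $T$. By (18),
$$\limsup_n\mathsf E\,\mathbf 1_{\Omega_D}\int_0^T|a_n(X^n_s)-a(X_s)|\,ds\le2C_T\int_{-D}^D|a-\tilde a|\,dy.$$
The right-hand side can be made arbitrarily small, which proves the claim.

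Now let $a_j$ be mollifications of $a$, and let $X^{n,k}$ be the pathwise solution with the Lipschitz drift $\min_{n\le j\le k}a_j$. By the comparison theorem for ODEs, $X^{n,k}$ decreases in $k$ and increases in $n$. Applying the claim as $k\to\infty$ and then as $n\to\infty$, we get a strong solution.

Let $X$ be any solution, let $f$ be bounded, and put $u=R_\lambda f$. By (11), $u$ is Lipschitz. Apply Itô's formula to mollifications of $u$, and pass to the limit by (18) and dominated convergence. This shows that $e^{-\lambda t}u(X_t)+\int_0^te^{-\lambda s}f(X_s)\,ds$ is a bounded martingale. Hence
$$\mathsf E\Big[\int_0^\infty e^{-\lambda t}f(X_{s+t})\,dt\,\Big|\,\mathcal F_s\Big]=R_\lambda f(X_s).$$
This gives (17). By uniqueness of Laplace transforms, it also gives the Markov property and uniqueness in law.

Finally, let $X,Y$ be two solutions with the same noise. Their difference is absolutely continuous, so $X\vee Y=Y+(X-Y)^+$ is also a solution. All three have the same law, and therefore $X=X\vee Y=Y$. $\square$

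*Proof of Theorem 1.* **Step 1: a smooth family of operators.** By **A** (ii), $A_\theta:\mathcal H^1\to\mathcal H$ is infinitely differentiable in $\theta$ in the operator norm, with derivatives $A^{(j)}u=(\partial_\theta^ja_\theta)u'$. Hence so is $R=R_\lambda^\theta$, and
$$\partial_\theta^kR=\sum_{n=1}^k\ \sum_{\substack{j_1+\dots+j_n=k\\ j_i\ge1}}\frac{k!}{j_1!\cdots j_n!}\,RA^{(j_1)}R\cdots A^{(j_n)}R.\tag{19}$$
By (16), $\|\partial_\theta^kR_\lambda^\theta\|\le C_k(1+|\lambda|)^{k+1}$ on $\Lambda$.

Given $\kappa>0$, put $\eta(\omega)=\kappa\log|\omega|$. By **N** (ii) there is $\omega_1\ge\omega_0$ such that $\eta\le c_0h$ for $|\omega|\ge\omega_1$. Let $\mathcal C\subset\Lambda$ be the upward oriented contour formed by the curves $-\eta(\omega)+i\omega$, $|\omega|\ge\omega_1$, the segment $\gamma_0+i[-\omega_1,\omega_1]$, and the two horizontal segments joining them. For $\kappa t>2$ define
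$$T_t^\theta=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}R_\lambda^\theta\,d\lambda.\tag{20}$$

On the curves, $|e^{\lambda t}|=|\omega|^{-\kappa t}$. So the integral converges, and by Cauchy's theorem it does not depend on $\kappa$ or $\omega_1$. It can be differentiated $j$ times in $t$ and $k$ times in $\theta$ when $\kappa t>j+k+2$. Since $\kappa$ is arbitrary, $T_t^\theta:\mathcal H\to\mathcal H^1$ is defined and infinitely differentiable in the operator norm on $(0,\infty)\times\Theta$. From $AR_\lambda=\lambda R_\lambda-\mathrm{Id}$ and $\int_{\mathcal C}e^{\lambda t}d\lambda=0$ we also get
$$A_\theta T_t^\theta=\partial_tT_t^\theta.\tag{21}$$

**Step 2: identification with the semigroup.** Let $f\in C_b(\mathbb R)$. By (17), the function $F(t)=\frac12\int_0^t(t-s)^2P_sf(x)\,ds$ has Laplace transform $\lambda^{-3}R_\lambda f(x)$. By (6) and (16), this expression is $O(|\lambda|^{-2})$ on $\Lambda$. Thus the inversion integral over $\operatorname{Re}\lambda=\gamma_0$ converges absolutely and can be moved to $\mathcal C$:
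$$F(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}\lambda^{-3}R_\lambda f(x)\,d\lambda.$$
Differentiate three times and use the right continuity of $t\mapsto P_tf(x)$. This gives $P_t^\theta f=T_t^\theta f$ for all $t>0$.

**Step 3: smoothness in $L^1$.** Let $T:\mathcal H\to\mathcal H^1$ be any bounded operator. The functional $f\mapsto Tf(x)$ is bounded on $L^2$, so it has a kernel $T(x,\cdot)\in L^2$. Testing on bounded functions with compact support and using (6), we find
$$\|T(x,\cdot)\|_1\le C\|T\|,\qquad\|T(x,\cdot)-T(x',\cdot)\|_1\le C\|T\|\,|x-x'|^{1/2}.$$
So taking the kernel is a bounded linear map into $C_b(\mathbb R;L^1)$. By Step 2, the kernel $p=p_t^\theta$ of $T_t^\theta$ is the transition density. By Step 1, it is a smooth function of $(t,\theta)$ with values in $C_b(\mathbb R;L^1)$.

**Step 4: pointwise smoothness.** In this step all operators act on the variable $y$. For $g\in C_c^\infty$, Itô's formula gives $\int g\,\partial_tp=\int p\,(Bg'+Jg)$. Thus $(B^*p)'=J^*p-\partial_tp$ in the sense of distributions. Both $B^*p$ and its derivative are integrable, so $B^*p=W$ almost everywhere, where
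$$W_t^\theta(x,y)=\int_{-\infty}^y(J^*p_t^\theta-\partial_tp_t^\theta)(x,y')\,dy'.$$
By Step 3, $W$ is smooth in $(t,\theta)$ with values in $C_b(\mathbb R;C_b)$.

The operator $(B_\theta^*)^{-1}$ on $L^\infty$ is smooth in $\theta$, and it agrees with the inverse on $L^1$. Hence $p=(B_\theta^*)^{-1}W$ is smooth with values in $C_b(\mathbb R;L^\infty)$. Being a convolution with an integrable function, $K^*$ maps $L^\infty$ boundedly into $C_b$. Therefore
$$q:=W-K^*p$$
is smooth in $(t,\theta)$ with values in $C_b(\mathbb R;C_b)$, and $q=a_\theta p$ almost everywhere. We take the version $p=q/a_\theta$. Its pointwise derivatives agree almost everywhere with those of Step 3, which proves statement I.

**Step 5: the Gevrey bound.** Under the assumptions of II, $h(\omega)\ge c|\omega|^\alpha$ for large $|\omega|$. By Cauchy's theorem we may use $\eta(\omega)=c_1|\omega|^\alpha$ in (20), with $c_1$ small. On this contour $\|R_\lambda\|\le C(1+|\omega|)^{1-\alpha}$, by (16). With $\sigma=(1-\alpha)/\alpha$, Stirling's formula gives
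$$\int_{\mathcal C}|e^{\lambda t}|\,\|R_\lambda\|^{n+1}|d\lambda|\le C_t^{n+1}(n!)^\sigma.$$
So each term of (19) contributes at most $C_t^{k+1}k!\,(n!\,j_1!\cdots j_n!)^\sigma$ to $\|\partial_\theta^kT_t^\theta\|$.

We have $n!\,j_1!\cdots j_n!\le k!$. Indeed, when $k$ objects are divided into labelled groups of sizes $j_i\ge1$, the first $n$ objects can be put into different groups in $n!$ ways. The sum (19) has $2^{k-1}$ terms, and $1+\sigma=1/\alpha$. Now (4) follows from Step 3. $\square$

*Proof of Remark 1.* For $a_\theta\equiv\theta$, the Fourier transform of $p_t^\theta(0,\cdot)$ is $e^{i\xi\theta t}\,\mathsf Ee^{i\xi Z_t}$. Take the $k$-th difference quotient in $\theta$ and let its step tend to zero. For any non-degenerate compact interval $U\subset\Theta$ we get
$$(t|\xi|)^ke^{-t\Psi(\xi)}\le\sup_{\theta\in U}\int|\partial_\theta^kp_t^\theta(0,y)|\,dy.$$
Thus (3) with $k=1$ gives $\liminf_{|\xi|\to\infty}\Psi(\xi)/\log|\xi|\ge1/t$ for every $t>0$, which is **N** (ii). If $\Psi(\xi)=|\xi|^\alpha$ and $\xi=k^{1/\alpha}$, the left-hand side is at least $(te^{-t})^k(k!)^{1/\alpha}$. $\square$

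*Proof of Remark 2.* In [7, 8] the measure $\mu$ has a positive density on $0<|z|\le u_0$ with logarithmic derivative bounded by $C_0/|z|$, and $\mu(|z|\ge\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$. Consider an interval of length $2\pi/|\xi|$ inside $\{2\pi/|\xi|\le|z|\le u_0\}$. On it the density varies by a factor of at most $2^{C_0}$, and $1-\cos\xi z$ has mean one. Summing over such intervals gives, for large $|\xi|$,
$$\Psi(\xi)\ge2^{-C_0}\mu\big(2\pi/|\xi|\le|z|\le u_0/2\big),$$
and **N** (ii) follows. For the atomic example, the usual bound by the truncated second moment (cf. [9]) gives $\Psi(\xi)\ge c\,\xi^2\sum_{n^2\ge|\xi|}n^{-4}\ge c|\xi|^{1/2}$ for $|\xi|\ge1$. $\square$

## 3. Proof of Theorem 2

We need two lemmas, in which $\theta$ is fixed.

**Lemma 3.** *Almost surely $X_t\in\phi_t(x)+\Sigma$. Moreover, $X_t$ falls into every neighborhood of $\phi_t(x)$ with positive probability.*

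*Proof.* The function $\Phi(y)=\int_0^ydv/a(v)$ is increasing and bi-Lipschitz, and $\Phi(\phi_t(x))=\Phi(x)+t$. Apply the chain rule to mollifications of $\Phi$ and pass to the limit by (18). Almost surely,
$$\Phi(X_t)=\Phi(\phi_t(x))+\sum_{s\le t}\big(\Phi(X_s)-\Phi(X_{s-})\big).$$
This gives the first assertion. It also gives $|X_t-\phi_t(x)|\le(M/m)V_t$, where $V_t=\sum_{s\le t}|\Delta Z_s|$.

With positive probability there are no jumps of modulus greater than $\delta$ up to time $t$. The contribution of the other jumps to $V_t$ is independent of this event and has mean $t\beta(\delta)$. Taking $\delta$ small, we get $\mathsf P(V_t<\varepsilon)>0$ for every $\varepsilon>0$. $\square$

**Lemma 4.** *Let $f\ge0$ be bounded and Borel, and put $G_s=P_sf$. If $G_s(y)=0$ for some $s>0$ and $y\in\mathbb R$, then $G_s=0$ on $y+\Sigma$.*

*Proof.* By Step 3 above, $G_{s'}\in C_b$ for $s'>0$. Hence $G_s=T_{s-s'}G_{s'}$ for $s>s'$. So $s\mapsto G_s\in\mathcal H^1$ is smooth, and $AG_s=\partial_sG_s$ by (21). It follows that $G_s'=B^{-1}(\partial_sG_s-JG_s)$ is bounded, and therefore $LG_s$ is continuous. Thus
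$$aG_s'=\partial_sG_s-LG_s\quad\text{a.e.},$$
with a continuous right-hand side.

Let $G_s(y)=0$. Since $G\ge0$, we have $\partial_sG_s(y)=0$ and $LG_s(y)=\int G_s(y+z)\,\mu(dz)\ge0$. If this integral were positive, $G_s'$ would be negative almost everywhere near $y$, and $G_s$ would be negative just to the right of $y$. So the integral is zero, and $G_s=0$ on $y+\operatorname{supp}\mu$.

By iteration, $G_s(y+z)=0$ for all $z$ in the closed additive semigroup generated by $\operatorname{supp}\mu$. By **N** (ii) the measure $\mu$ is infinite, so its support contains non-zero points arbitrarily close to $0$. Hence this semigroup is $\Sigma$. $\square$

*Proof of Theorem 2.* I. By Lemma 3 and the continuity of $q$, the density vanishes outside the closed set $\phi_t(x)+\Sigma$.

Let $f$ be the indicator of $\{y:p_t(x,y)=0\}$, and put $G_s=P_sf$. For $0<s<t$ we have $\mathsf E_xG_s(X_{t-s})=G_t(x)=0$. Since $G_s$ is continuous, Lemma 3 gives $G_s(\phi_{t-s}(x))=0$. By Lemma 4, $G_s=0$ on $\phi_{t-s}(x)+\Sigma$.

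Take an interior point $y_*$ of $\phi_t(x)+\Sigma$ and put $Q=y_*+\Sigma$. There is $\varepsilon\in(0,t)$ such that $G_s=0$ on $Q$ for all $s\in(0,\varepsilon]$. By (17), the function
$$u=R_{\gamma_0}\big(f-e^{-\gamma_0\varepsilon}G_\varepsilon\big)=\int_0^\varepsilon e^{-\gamma_0s}G_s\,ds$$
vanishes on $Q$. Since $Q+\operatorname{supp}\mu\subset Q$, we get $(\gamma_0-A)u=0$ almost everywhere on $Q$. This means that $f=e^{-\gamma_0\varepsilon}G_\varepsilon=0$ almost everywhere on $Q$. As $y_*$ is arbitrary, statement I follows.

II. Fix $\theta_0$ and $d>0$ with $U=[\theta_0-2d,\theta_0+2d]\subset\Theta$. By (3), the Leibniz rule and integration in the order $y_n,\dots,y_1$, each integral $\int|\partial_\theta^k\mathbf p^\theta|\,d\mathbf y$ is bounded for $\theta\in U$ and $x\in\mathbb R$. Hence the function
$$F(\mathbf y)=\max_{k\le2}\sup_{\theta\in U}|\partial_\theta^k\mathbf p^\theta(\mathbf y)|\le C\sum_{k=0}^3\int_U|\partial_\theta^k\mathbf p^\theta(\mathbf y)|\,d\theta$$
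is integrable, with an integral bounded in $x$.

Let $|\theta-\theta_0|\le d$ and $0<\varepsilon\le d$. Taylor's formula and the inequalities $\mathbf p^{\theta\pm\varepsilon}\ge0$ give $|\partial_\theta\mathbf p^\theta|\le\mathbf p^\theta/\varepsilon+\varepsilon F/2$. Take $\varepsilon=d\sqrt{\mathbf p^\theta/F}$ if $\mathbf p^\theta>0$, and let $\varepsilon\to0$ otherwise. We obtain
$$|\partial_\theta\mathbf p^\theta|^2\le C\,\mathbf p^\theta F.\tag{22}$$
Thus $\sqrt{\mathbf p^\theta(\mathbf y)}$ is Lipschitz on $[\theta_0-d,\theta_0+d]$, with the square integrable constant $C\sqrt{F(\mathbf y)}$.

By statement I, for almost every $\mathbf y$ one of two cases occurs. Either $\mathbf p^{\theta_0}(\mathbf y)>0$, or $y_i\notin\phi^{\theta_0}_{t_i-t_{i-1}}(y_{i-1})+\Sigma$ for some $i$. In the second case $\mathbf p^\theta(\mathbf y)=0$ for all $\theta$ near $\theta_0$, because $\phi^\theta$ is continuous in $\theta$. In both cases $\sqrt{\mathbf p^\theta(\mathbf y)}$ is smooth near $\theta_0$, with derivative
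$$\frac{\partial_\theta\mathbf p^\theta}{2\sqrt{\mathbf p^\theta}}\,\mathbf 1_{\{\mathbf p^\theta>0\}}.$$
By dominated convergence, this expression gives the $L^2$-derivative at $\theta_0$, and it is $L^2$-continuous at $\theta_0$. Since $\theta_0$ is arbitrary, the experiment is regular, and $I(\theta)=4\|\partial_\theta\sqrt{\mathbf p^\theta}\|_2^2$ is finite and continuous.

Finally, on the set where $\mathbf p^\theta>0$,
$$\partial_\theta^2\log\mathbf p^\theta=\frac{\partial_\theta^2\mathbf p^\theta}{\mathbf p^\theta}-\Big(\frac{\partial_\theta\mathbf p^\theta}{\mathbf p^\theta}\Big)^2.$$
So (22) gives $\mathsf E_x^\theta|\ell''(\theta)|\le C\int F\,d\mathbf y$. Differentiating $\int\mathbf p^\theta d\mathbf y=1$, we see that $\partial_\theta\mathbf p^\theta$ and $\partial_\theta^2\mathbf p^\theta$ have zero integrals. By the two cases above, both vanish almost everywhere on $\{\mathbf p^\theta=0\}$. Their integrals over $\{\mathbf p^\theta>0\}$ are therefore zero too, which gives the two identities in (5). $\square$
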